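# A Polynomial-Time Algorithm with Dimension-Free Error for Reinforcement Learning with Misspecified Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) in MDPs with horizon $H$ and $A$ actions whose rewards and transitions are within $\zeta$ of a $d$-dimensional linear MDP. Known guarantees for polynomial-time algorithms multiply $\zeta$ by a power of $d$ or of the concentrability coefficient. The known methods that avoid this amplification solve nonconvex problems. We give a polynomial-time algorithm whose misspecification error depends on neither quantity. For any fixed $\gamma>0$, it finds a policy with normalized suboptimality $\mathcal O(HA^{\gamma}\zeta)+\epsilon$ under single-policy concentrability, without knowing $\zeta$. When the number of actions is bounded, this is optimal up to a constant, even among computationally unbounded learners. We extend the algorithm to online RL, where it attains the same error with no coverage assumption.

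## 1 Introduction

We study offline RL when the features given to the learner describe the environment only approximately. The standard model for this situation is the misspecified linear MDP [12], in which rewards and transition probabilities are linear in $d$ known features up to an error $\zeta$. No amount of data removes this error. What matters is the factor by which it is multiplied in the value of the learned policy.

The first difficulty is that distribution shift makes this factor large. Least squares is accurate on average over the data, but it can concentrate its error on the region that a policy visits. Amortila, Cao and Krishnamurthy [2] call this *misspecification amplification*. Offline guarantees pay $\sqrt{C^*}\zeta$, where $C^*$ is the concentrability coefficient [18, 22]. Online guarantees pay $d\zeta$ or $\sqrt d\,\zeta$ [12, 21]. With a one percent model error, the online bounds say nothing once there are ten thousand features.

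The second difficulty is computational. Amortila et al. [2] show that amplification can be avoided statistically, both offline and online. Their method solves a nonconvex and discontinuous min-max problem, and they leave the computational cost of avoiding amplification as an open question.

We answer this question for linear MDPs with a bounded number of actions: the optimal error $\Theta(H\zeta)$ is attainable in polynomial time, offline under partial coverage and also online. For general $A$, the amplification is an arbitrarily small power of $A$ and still does not depend on $d$ or $C^*$. The algorithm uses the observed transitions to select polynomially many subsets of the data. We prove that a value function fitted accurately on these subsets is accurate along the trajectories of every policy, until the policy enters a set that has little mass under the data distribution.

**Table 1: Comparison of algorithms for RL under misspecification**

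| Setting | Algorithm | Coverage needed | Polynomial time | Amplification |
|---|---|---|---|---|
| Offline | Pessimistic actor-critic [22] | Single policy | Yes | $\sqrt{C^*}$ |
| Offline | Minimax with DBR [2] | All policies | Not known | $1$ |
| Offline | **Ours** | Single policy | Yes | $A^{\gamma}$ |
| Online | LSVI-UCB [12] | None | Yes | $d$ |
| Online | ELEANOR [21] | None | Not known | $\sqrt d$ |
| Online | GOLF with DBR [2] | Coverability | Not known | $1$ |
| Online | **Ours** | None | Yes | $A^{\gamma}$ |

### 1.1 Related Work

Table 1 lists the factor that multiplies the approximation error in each guarantee, ignoring constants, logarithms and the horizon. The cited papers measure approximation error in somewhat different ways, and several cover models more general than linear MDPs. DBR stands for disagreement-based regression [2], the work closest to ours.

**Misspecified linear bandits and MDPs.** Du et al. [7] and Lattimore et al. [14] prove that amplification of order $\sqrt d$ is unavoidable in several models. Their bandit instances have very many actions. The two-action instances of [7] assume approximately linear value functions or entrywise error in the transitions, whereas the model of [12] bounds the transition error in $\ell_1$. These results therefore do not conflict with ours.

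For contextual bandits, Foster and Rakhlin [8] obtain amplification $\sqrt A$ efficiently. In that setting actions do not change the distribution of states. For MDPs, Vial et al. [17] remove the need to know $\zeta$ but keep a polynomial dependence on $d$. The bounds of Agarwal et al. [1] are stated in terms of a transfer error, which already includes the effect of distribution shift. In regression, Maran and Szepesvári [16] use additional features to reduce amplification, as our regression step also does.

**Reweighting logged data.** Hong and Tewari [11] restrict one player of a primal-dual method for exact linear MDPs to bounded reweightings of the logged feature vectors. We place this restriction on one player of a different game: our subsets are the extreme points of a set of bounded probability weights. Golowich et al. [9] build a finite emulator of the transitions on sampled states for sparse linear MDPs. Li and Jiang [15] evaluate a fixed policy by recursive reweighting and moment matching.

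**Other tools.** Our balancing argument is an instance of approachability [4] as used in online multicalibration [10], with the Prod update [6]. Stopping an episode at poorly covered pairs comes from R-max [5] and its pessimistic counterpart [13]. It is known that low-rank transitions are dominated by a single measure [20] and that such domination bounds the cost of exploration [19].

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$, and $\operatorname{clip}$ is the projection onto $[0,1]$. For an index set $I$, we write $\mathbb E_I[t_i]=|I|^{-1}\sum_{i\in I}t_i$. The norm $\|\cdot\|_\infty$ of a vector or matrix is its largest absolute entry. Tensor powers $u^{\otimes q}$ are viewed as vectors, so $\langle u^{\otimes q},w^{\otimes q}\rangle=\langle u,w\rangle^q$ and $\|u^{\otimes q}\|_j=\|u\|_j^q$ for $j=1,2$.

The MDP has a finite but arbitrarily large state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, horizon $H$ and a fixed initial state $s_{\rm init}$. Let $\mathcal X=\mathcal S\times\mathcal A$. At step $h$, the pair $x\in\mathcal X$ yields a reward in $[0,1]$ with unknown mean $r_h(x)$ and a next state drawn from an unknown distribution $P_h(\cdot\mid x)$. We write $P_hv(x)=\sum_sP_h(s\mid x)v(s)$.

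For a Markov policy $\pi$, let $\mu_h^\pi$ be the distribution of the pair at step $h$. The normalized value of $\pi$ is
$$
J(\pi)=\frac1H\sum_{h=1}^H\mathbb E_{x\sim\mu_h^\pi}[r_h(x)]\in[0,1].
$$

### 2.1 Misspecified Linear MDP

The learner can evaluate a feature map $\varphi:\mathcal X\to\mathbb R^d$ with $\|\varphi(x)\|_2\le1$. For $u\in\mathbb R^d$ we abbreviate $u(x)=\langle u,\varphi(x)\rangle$. We use the model of Jin et al. [12].

**Assumption 1 (Misspecified linear MDP).** There is an unknown $\zeta\in[0,1]$, and for each $h$ there are unknown $\theta_h\in\mathbb R^d$ and $\psi_h:\mathcal S\to\mathbb R^d$, such that for all $x$,
$$
|r_h(x)-\theta_h(x)|\le\zeta,\qquad \sum_s\big|P_h(s\mid x)-\langle\varphi(x),\psi_h(s)\rangle\big|\le\zeta .
$$
Moreover $\|\theta_h\|_2\le\sqrt d$, and $\Psi_hv:=\sum_s\psi_h(s)v(s)$ satisfies $\|\Psi_hv\|_2\le\sqrt d$ for every $v:\mathcal S\to[0,1]$.

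For every $v:\mathcal S\to[0,1]$, it follows that
$$
|P_hv(x)-(\Psi_hv)(x)|\le\zeta\ \text{ for all }x,\qquad \|\Psi_hv\|_1\le d. \tag{1}
$$
The transitions are also nearly dominated by one measure of small mass. The proof is in Appendix D.1.

**Lemma 1.** For each $h$ there is $\rho_h:\mathcal S\to[0,\infty)$ with $\sum_s\rho_h(s)\le2d$ and $\sum_s(P_h(s\mid x)-\rho_h(s))_+\le\zeta$ for all $x$.

### 2.2 Offline Learning and Data Coverage

The learner receives independent datasets $\mathcal D_h=(x_{h,i},\hat r_{h,i},s'_{h,i})_{i=1}^n$ for $h\in[H]$. Each consists of i.i.d. tuples: the pair is drawn from an unknown distribution $\mu_h$, and the reward and next state are drawn from the MDP. Independent trajectories can be put in this form by splitting them into $H$ parts. When $h$ is fixed, we write $x_i,\hat r_i,s_i'$.

The concentrability coefficient of a policy is $C^\pi=\max_{h,x}\mu_h^\pi(x)/\mu_h(x)$, with $0/0=0$.

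**Assumption 2 (Single-policy concentrability).** The target policy $\pi^*$ satisfies $C^{\pi^*}\le C^*$.

To treat the first step like the others, we add a step $0$ with a single artificial pair $x_\circ$. It has feature $\mathbf e_1$, gives no reward and leads to $s_{\rm init}$. Assumption 1 holds exactly at this step with $\theta_0=0$ and $\psi_0(s)=\mathbb 1\{s=s_{\rm init}\}\mathbf e_1$. The dataset $\mathcal D_0$ consists of $n$ copies of $(x_\circ,0,s_{\rm init})$.

## 3 Algorithm Design

Our algorithm is fitted value iteration with a stricter notion of fit. For each step $h$, a forward pass builds two objects:

- a family $\mathcal G_h$ of at most $n$ *groups*, each a set of $m$ indices into $\mathcal D_h$;
- a *rejected set* $K_h\subseteq\mathcal X$, on which no prediction is attempted.

A backward pass then fits value functions that are accurate on every group. Accuracy is measured by the seminorm
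$$
N_h(u)=\max_{I\in\mathcal G_h}\big(\mathbb E_I[u(x_{h,i})^p]\big)^{1/p},
$$
where $p\ge2$ is an even integer. The case $p=2$ already removes the dependence on $d$ and $C^*$. Larger $p$ improves the dependence on $A$.

Given $\epsilon,\delta\in(0,1)$, the algorithm uses
$$
D=d^p,\qquad \kappa=\frac{\epsilon}{240HA},\qquad \eta=\Big(\frac{\kappa}{4d}\Big)^{2p},
$$
$$
k=\Big\lceil\frac{4dA}{\eta}\Big\rceil\Big\lceil\log_2\frac{3H}{\delta}\Big\rceil,\qquad m=\Big\lceil\frac{c_0kD}{\eta^2}\log\frac{nDH}{\eta\delta}\Big\rceil, \tag{2}
$$
where $c_0$ is a sufficiently large absolute constant. We assume $n\ge m$.

Three more quantities appear only in the analysis. Let $\bar\zeta$ be the least positive multiple of $\kappa$ that is at least $\zeta$, so $\kappa\le\bar\zeta\le\zeta+\kappa$. Let
$$
\Gamma=A^{1/(p-1)},\qquad \tau=5(5A)^{1/(p-1)}\bar\zeta\le25\Gamma\bar\zeta .
$$
Appendix B defines an event $\mathcal E$, of probability at least $1-\delta/3$, on which the relevant noise averages over every group are at most $\eta$.

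### 3.1 Analysis

Fix *exit values* $\beta_h\in[0,(H-h+1)/H]$. The offline algorithm uses $\beta_h=0$. In the *stopped MDP*, choosing a pair in $K_h$ at step $h$ ends the episode with normalized reward $\beta_h$. Its value functions satisfy $\tilde V^\pi_{H+1}=0$ and
$$
\tilde Q_h^\pi(x)=\begin{cases}\beta_h,&x\in K_h,\\ r_h(x)/H+P_h\tilde V_{h+1}^\pi(x),&x\notin K_h,\end{cases}
\qquad \tilde V_h^\pi(s)=\sum_a\pi_h(a\mid s)\tilde Q_h^\pi(s,a).
$$
These functions take values in $[0,1]$. Write $\tilde J(\pi)=\tilde V_1^\pi(s_{\rm init})$.

Starting from $\hat V_{H+1}=0$, the backward pass computes vectors $w_h$ and sets
$$
\hat Q_h(x)=\begin{cases}\beta_h,&x\in K_h,\\ \operatorname{clip}(w_h(x)),&x\notin K_h,\end{cases}
\qquad \hat V_h(s)=\max_a\hat Q_h(s,a). \tag{3}
$$
Let $\hat\pi$ be greedy with respect to $\hat Q$. The vector $w_h$ estimates $\bar w_h=\theta_h/H+\Psi_h\hat V_{h+1}$, and its error is $\Delta_h=w_h-\bar w_h$.

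Let $(Q,V)$ be either the optimal value functions of the stopped MDP or those of $\hat\pi$ in the stopped MDP. Clipping cannot increase the distance to $Q_h(x)\in[0,1]$. Hence Assumption 1 gives, for $x\notin K_h$,
$$
|\hat Q_h(x)-Q_h(x)|\le|\Delta_h(x)|+2\zeta+P_h|\hat V_{h+1}-V_{h+1}|(x). \tag{4}
$$

We must control the regression error $\Delta_h$ and the propagated error in the last term. Passing the whole error back through a maximum over actions would lose a multiplicative factor at every step. Instead we pay an additive $2\tau$ and pass back only the *excess*
$$
G_{u,u',K}(s)=\min\Big\{1,\ \max_{a:\,(s,a)\notin K}\big(|u(s,a)|+|u'(s,a)|-2\tau\big)_+\Big\}, \tag{5}
$$
where an empty maximum is $0$. Here $u$ will be the regression error and $u'$ the linear approximation of the excess propagated from later steps. The next four subsections show that both vectors keep seminorm at most $5\bar\zeta$ at every step.

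### 3.2 Bounding the Regression Error

We give each sample a bounded slack variable that stands in for its unknown misspecification. Let $w_h$ be the $w$-component of a solution to the linear program
$$
\begin{aligned}
\min_{w\in\mathbb R^d,\ \xi\in\mathbb R^n}\quad&\|\xi\|_\infty\\
\text{subject to}\quad&\|w\|_1\le2d,\\
&\Big\|\mathbb E_I\Big[\big(\hat r_i/H+\hat V_{h+1}(s_i')-w(x_i)-\xi_i\big)\varphi(x_i)^{\otimes(p-1)}\Big]\Big\|_\infty\le2\eta\quad\text{for all }I\in\mathcal G_h .
\end{aligned}\tag{6}
$$
The program is always feasible, since the slacks can absorb the whole residual.

**Lemma 2.** On $\mathcal E$, we have $\|\Delta_h\|_1\le4d$ and $N_h(\Delta_h)\le5\bar\zeta$ for all $h\in[H]$.

The proof is in Appendix D.2.

### 3.3 Constructing the Groups

Let $\Phi(x)=\varphi(x)^{\otimes p}\in\mathbb R^D$. The *grid* is the set of multiples of $1/(nD)$ in $[-1,1]$. A *cap* is a set $\{x:\langle f,\Phi(x)\rangle>t\}$, where $t$ and all coordinates of $f$ lie on the grid. Let $\mathcal K$ be the family of unions of at most $k$ caps.

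Set $\mathcal G_0=\{[m]\}$, and suppose $\mathcal G_h$ has been built. We assign to each sample $i$ at step $h$ a group $I_i'$ at step $h+1$ that substitutes for its successor. The substitution must preserve, within every group of $\mathcal G_h$, the cross moments between $\Phi$ at the two steps.

We achieve this through a game. One player keeps weights on *experts*
$$
e=(I,b,c,\sigma)\in\mathcal G_h\times[D]\times[D]\times\{-1,1\},
$$
each with initial weight $1$. The other player best responds with a group. For $i=1,\dots,n$:

1. Let $\lambda_i$ be the normalized weights, and define $f_i\in\mathbb R^D$ by
$$
f_{i,c}=\sum_{I,b,\sigma}\lambda_i(I,b,c,\sigma)\,\sigma\,\mathbb 1\{i\in I\}\,\Phi_b(x_i).
$$
Note that $\|f_i\|_1\le1$. Round each coordinate toward zero to the grid, and call the result $\tilde f_i$.

2. Let $I_i'$ consist of the $m$ indices $j$ with the largest values of $\langle\tilde f_i,\Phi(x_{h+1,j})\rangle$, with ties broken by index. Let $t_i$ be the smallest of these $m$ values, rounded up to the grid. Define the cap $R_i=\{x:\langle\tilde f_i,\Phi(x)\rangle>t_i\}$.

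3. Read $s_i'$ and set
$$
y_i=\frac1A\sum_{a:\,(s_i',a)\notin R_i}\Big(\Phi(s_i',a)-\frac1m\sum_{j\in I_i'}\Phi(x_{h+1,j})\Big).
$$

4. Multiply the weight of each expert $e=(I,b,c,\sigma)$ by $1+\eta g_i(e)/8$, where $g_i(e)=\sigma\mathbb 1\{i\in I\}\Phi_b(x_i)y_{i,c}$.

Finally, set $\mathcal G_{h+1}=\{I_1',\dots,I_n'\}$.

The cap $R_i$ contains the pairs that score higher than the group can match. It has two properties that we use later: it is chosen before $s_i'$ is read, and it contains $x_{h+1,j}$ for fewer than $m$ indices $j$.

**Lemma 3.** For every dataset and every $I\in\mathcal G_h$, we have $\|\mathbb E_I[\Phi(x_i)y_i^\top]\|_\infty\le\eta$.

The proof is in Appendix D.3. One assignment $i\mapsto I_i'$ serves all groups at once, so the number of groups does not grow with $h$.

### 3.4 Constructing the Rejected Sets

Lemma 3 ignores successors that fall in their own cap. For $K\subseteq\mathcal X$, define the *escape indicator*
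$$
\chi_i(K)=\mathbb 1\{(s_i',a)\in R_i\setminus K\text{ for some }a\}.
$$
We enlarge $K$ until escapes are rare in every group, even after weighting the samples by the $p$-th power of a linear function.

Let $M(x)=\varphi(x)^{\otimes p/2}(\varphi(x)^{\otimes p/2})^\top$. This matrix has the same entries as $\Phi(x)$ and satisfies $0\preceq M(x)\preceq\mathrm{Id}$. The *score* of a group $I$ is the least nonnegative multiple $z$ of $\kappa$ such that
$$
\mathbb E_I[\chi_i(K)M(x_i)]\preceq z\,\mathbb E_I[M(x_i)]+2d^{p/2}\eta\,\mathrm{Id}. \tag{7}
$$
Start with $K=\emptyset$ and repeat the following $k$ times: take a group $I\in\mathcal G_h$ of largest score, draw $i$ uniformly from $I$, and add $R_i$ to $K$. The final set is $K_{h+1}\in\mathcal K$.

**Lemma 4.** With probability at least $1-\delta$, the event $\mathcal E$ holds, and for every $h\in\{0,\dots,H-1\}$:

- **(a)** inequality (7) holds for all $I\in\mathcal G_h$ with $K=K_{h+1}$ and $z=\bar\zeta$;
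- **(b)** $\mu_{h+1}(K_{h+1})\le2km/n$.

The proof is in Appendix D.4. While some score exceeds $\bar\zeta$, each added cap covers, in expectation, a noticeable amount of the measure in Lemma 1. That measure has bounded total mass, so the number $k$ of caps need not grow with $n$.

### 3.5 Bounding the Propagated Error

The next lemma is the central step. It carries accuracy from the groups at step $h+1$ to the groups at step $h$ with no loss in the constant.

**Lemma 5.** On the event of Lemma 4, the following holds for all $h\in\{0,\dots,H-1\}$ and all $u,u'$ with $\|u\|_1,\|u'\|_1\le4d$:
$$
N_{h+1}(u)\le5\bar\zeta\ \text{ and }\ N_{h+1}(u')\le5\bar\zeta
\quad\Longrightarrow\quad N_h\big(\Psi_hG_{u,u',K_{h+1}}\big)\le5\bar\zeta .
$$

The proof, in Appendix D.5, uses two upper bounds on the excess $G$. Since $G\le1$, its backup is within $\zeta$ of a linear function $\ell$. Also, $G$ is dominated by a nonnegative polynomial that is small on every group at step $h+1$. The weights $\ell^p$ are nonnegative, so they preserve this domination, and Lemma 3 then replaces each successor by its group. The polynomial can be very large at some states, but we never apply the misspecified model to it.

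## 4 Algorithm and Main Results

> **Algorithm 1: Value iteration on balanced groups**
>
> **Input:** datasets $\mathcal D_1,\dots,\mathcal D_H$, even $p$, accuracy $\epsilon$, confidence $\delta$, exit values $\beta_1,\dots,\beta_H$.
>
> **Initialize:** parameters (2), $\mathcal G_0=\{[m]\}$, $\hat V_{H+1}=0$.
>
> 1. For $h=0,\dots,H-1$, build $\mathcal G_{h+1}$ as in Section 3.3 and $K_{h+1}$ as in Section 3.4.
> 2. For $h=H,\dots,1$, solve (6) and define $\hat Q_h,\hat V_h$ by (3).
>
> **Return:** the deterministic policy $\hat\pi$ that is greedy with respect to $\hat Q$.

The algorithm uses neither $\zeta$ nor $C^*$. Its running time is polynomial in $n$, $d^p$, $A$ and $H$ (Appendix C). Lemmas 2 and 5 give a guarantee in the stopped MDP that needs no coverage.

**Lemma 6.** On the event of Lemma 4,
$$
\max_\pi\tilde J(\pi)-\tilde J(\hat\pi)\le116H\Gamma\zeta+\epsilon/2.
$$

A covered policy rarely enters the rejected sets, which gives our main result.

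**Theorem 7.** Suppose Assumption 1 holds, and run Algorithm 1 with $\beta_h=0$ and $n\ge m$. With probability at least $1-\delta$, every policy $\pi$ satisfies
$$
J(\pi)-J(\hat\pi)\le116\,HA^{1/(p-1)}\zeta+\frac\epsilon2+\frac{2HC^\pi km}{n}.
$$
In particular, under Assumption 2, a sample size
$$
n=C^*\,(dAH/\epsilon)^{\mathcal O(p)}\operatorname{polylog}(2C^*/\delta)
$$
suffices for $J(\pi^*)-J(\hat\pi)\le116\,HA^{1/(p-1)}\zeta+\epsilon$.

Both statements are proved in Appendix D.6. For fixed $\gamma>0$, an even $p\ge1+1/\gamma$ gives amplification $A^\gamma$ in polynomial time. Taking $p=2\lceil\log_2A\rceil$ gives error $232H\zeta+\epsilon$ for every $A$, with exponent $\mathcal O(\log A)$ in the sample size and running time.

### 4.1 Result on Optimality of the Misspecification Term

For a bounded number of actions, the term $\mathcal O(H\zeta)$ cannot be improved by any learner whose sample size is independent of the number of states.

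**Proposition 8.** Let $d=A=2$, $H\ge3$ and $\zeta\le1/H$. Fix any $n'$ and any offline or online learner that observes at most $n'$ transitions. There is an instance satisfying Assumption 1, and in the offline case Assumption 2 with $C^*=2$, on which the learner's expected suboptimality is at least $H\zeta/144$.

The proof is in Appendix D.7.

## 5 Extension to Online RL

We now let the learner collect its own data by running episodes from $s_{\rm init}$. We make no coverage assumption. The only change to Algorithm 1 is that rejected pairs receive the largest possible value. The resulting policy either is nearly optimal or visits pairs that the current data rarely contain.

> **Algorithm 2: Online value iteration on balanced groups**
>
> **Initialize:** $T=\lceil8dAH/\epsilon\rceil$ and any deterministic policy $\pi_0$. Use the parameters (2) with $\delta/T$ in place of $\delta$. Let $n$ be the least integer with $n\ge8HTkm/\epsilon$.
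>
> For $t=1,\dots,T$:
> 1. For each $h\in[H]$, run $n$ fresh episodes, each with a policy drawn uniformly from $\pi_0,\dots,\pi_{t-1}$. Let $\mathcal D_h$ be their transitions at step $h$.
> 2. Obtain $\pi_t$ from Algorithm 1 with confidence $\delta/T$ and $\beta_h=(H-h+1)/H$.
>
> **Return:** the mixture $\bar\pi$ that draws one of $\pi_1,\dots,\pi_T$ uniformly and follows it for the whole episode.

**Theorem 9.** Under Assumption 1, with probability at least $1-\delta$,
$$
\max_\pi J(\pi)-J(\bar\pi)\le117\,HA^{1/(p-1)}\zeta+\epsilon .
$$
The number of episodes and the running time are $(dAH/\epsilon)^{\mathcal O(p)}\operatorname{polylog}(2/\delta)$.

The proof is in Appendix E. In our normalization, the misspecification term of LSVI-UCB [12] is $\widetilde{\mathcal O}(dH\zeta)$. With a bounded number of actions, Theorem 9 reduces it to the optimal $\mathcal O(H\zeta)$.

## 6 Conclusion

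We showed that misspecified linear MDPs can be learned in polynomial time with an error that does not grow with the dimension or the concentrability coefficient. The result holds offline under single-policy coverage and online, and the error is optimal when the number of actions is bounded.

The result has two limitations. First, the sample size is a polynomial of high degree: it is nearly linear in $C^*$ but scales as $\epsilon^{-17}$ for $p=2$. Second, the proof uses the $\ell_1$ bound on the transition error, so it does not cover the weaker assumption of low inherent Bellman error.

## Appendix A. Covering

There are at most $(3nD)^{D+1}$ caps, and the empty set is one of them. Hence
$$
\log|\mathcal K|\le k(D+1)\log(3nD).
$$
Let $\mathcal V_h$ consist of all functions $\hat V_h$ of the form (3) and all functions $G_{u,u',K}$ of the form (5). The rejected set ranges over $\mathcal K$, and each parameter vector ranges over the $\ell_1$-ball of radius $4d$. This class does not depend on the data, and its members take values in $[0,1]$.

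**Lemma 10.** The class $\mathcal V_h$ has an $(\eta/4)$-cover in the supremum norm of size at most $2|\mathcal K|(65d/\eta)^{2d}$.

*Proof.* By a volume argument, the ball has an $(\eta/8)$-net in $\ell_1$ of size at most $(1+64d/\eta)^d$. Since $|u(x)|\le\|u\|_1$, each function in $\mathcal V_h$ is $1$-Lipschitz in each of its at most two parameter vectors. Replace these vectors by net points and enumerate $K$. ∎

## Appendix B. Concentration Inequalities

Let
$$
\bar\chi_i(K)=P_h\big(\{s:(s,a)\in R_i\setminus K\text{ for some }a\}\ \big|\ x_i\big).
$$
The event $\mathcal E$ states that for all $h\in\{0,\dots,H\}$, $I\in\mathcal G_h$ and $q\in\{p-1,p\}$,
$$
\big\|\mathbb E_I[(\hat r_i-r_h(x_i))\varphi(x_i)^{\otimes q}]\big\|_\infty\le\eta, \tag{8}
$$
and, when $h<H$,
$$
\big\|\mathbb E_I[(v(s_i')-P_hv(x_i))\varphi(x_i)^{\otimes q}]\big\|_\infty\le\eta\quad\text{for all }v\in\mathcal V_{h+1}, \tag{9}
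$$
$$
\big\|\mathbb E_I[(\chi_i(K)-\bar\chi_i(K))M(x_i)]\big\|_\infty\le\eta\quad\text{for all }K\in\mathcal K. \tag{10}
$$

**Lemma 11.** The event $\mathcal E$ has probability at least $1-\delta/3$.

*Proof.* Fix $h$. Condition on $\mathcal D_0,\dots,\mathcal D_{h-1}$ and on the state-action pairs in all datasets. This determines $\mathcal G_h$. The outcomes $(\hat r_i,s_i')$ at step $h$ remain independent, with the laws given by the MDP. Reveal them in the order $i=1,\dots,n$. The cap $R_i$ is determined before outcome $i$ is revealed.

Fix $I$, $q$, $v$ and $K$. Every entry in (8)–(10) is then an average of $m$ martingale differences in $[-1,1]$. By the Azuma–Hoeffding inequality, it exceeds $\eta/2$ in absolute value with probability at most $2\exp(-m\eta^2/8)$.

Take a union bound over $h$, $I$, $q$, the at most $D$ entries, all $K\in\mathcal K$ and all $v$ in the cover of Lemma 10. The logarithm of the number of events is $\mathcal O(kD\log(nDH/\eta))$. By (2), the total failure probability is at most $\delta/3$ when $c_0$ is large enough. Passing from the cover to all of $\mathcal V_{h+1}$ changes each entry of (9) by at most $\eta/2$. ∎

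**Lemma 12.** With probability at least $1-\delta/3$, the following holds for all $h\in[H]$ and $K\in\mathcal K$: if $x_{h,j}\in K$ for at most $km$ indices $j$, then $\mu_h(K)\le2km/n$.

*Proof.* Fix $h$ and $K$ with $\mu_h(K)>2km/n$. The number of such indices is binomial with mean larger than $2km$. By the multiplicative Chernoff bound, it is at most $km$ with probability at most $\exp(-km/4)$. A union bound over $h$ and $\mathcal K$, together with (2), completes the proof. ∎

## Appendix C. Computational Efficiency

At each step, the construction in Section 3.3 runs $n$ rounds with at most $2nD^2$ experts. Each round sorts $n$ numbers and evaluates the features of $A$ actions at one logged state.

The construction in Section 3.4 runs $k$ rounds, and each round computes at most $n$ scores. Inequality (7) always holds for $z\ge1$. A score therefore takes $\mathcal O(1/\kappa)$ tests of positive semidefiniteness on matrices of order $d^{p/2}$. Both $k$ and $1/\kappa$ are at most $m\le n$.

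Program (6) is a linear program with $\mathcal O(n+d)$ variables and $\mathcal O(nd^{p-1})$ constraints.

If the inputs are rational, all intermediate numbers have polynomial bit length. In particular, each expert weight is a product of at most $n$ rationals of polynomial length. The total time is thus polynomial in $n$, $d^p$, $A$, $H$ and the bit length of the inputs.

The output policy is stored as one vector and $k$ caps per step, so it can be evaluated at any state in polynomial time. No step enumerates $\mathcal S$, and the measures $\rho_h$ are never computed.

## Appendix D. Details in the Offline Setting

We use the following fact twice. For $a,b,L\ge0$ and an integer $q\ge1$,
$$
L^{q}\le aL^{q-1}+b^{q}\quad\Longrightarrow\quad L\le a+b. \tag{11}
$$
Indeed, $L>a+b$ would give $L^{q-1}(L-a)>b^q$.

### D.1 Proof of Lemma 1

Every finite subset of $\mathbb R^d$ has a barycentric spanner [3]: at most $d$ of its elements such that every element is a linear combination of them with coefficients in $[-1,1]$. Let $\varphi(x^1),\dots,\varphi(x^{d'})$ be a spanner for the features of the pairs at step $h$, and set
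$$
\rho_h(s)=\sum_{j=1}^{d'}|\langle\varphi(x^j),\psi_h(s)\rangle|.
$$
By Assumption 1, each summand has total mass at most $1+\zeta\le2$. For every $x$, the spanner property gives $\langle\varphi(x),\psi_h(s)\rangle\le\rho_h(s)$. Hence
$$
(P_h(s\mid x)-\rho_h(s))_+\le|P_h(s\mid x)-\langle\varphi(x),\psi_h(s)\rangle|.
$$
Summing over $s$ completes the proof. ∎

### D.2 Proof of Lemma 2

Let $\bar\xi_i=r_h(x_i)/H+P_h\hat V_{h+1}(x_i)-\bar w_h(x_i)$. By Assumption 1 and (1), $\|\bar\xi\|_\infty\le2\zeta$ and $\|\bar w_h\|_1\le2d$. In particular $\|\Delta_h\|_1\le4d$.

The function $\hat V_{h+1}$ belongs to $\mathcal V_{h+1}$ if $h<H$ and is zero if $h=H$. So (8) and (9) show that $(\bar w_h,\bar\xi)$ is feasible for (6). The optimal slack therefore satisfies $\|\xi\|_\infty\le2\zeta$.

Subtracting the constraints for the two feasible points gives, for each $I\in\mathcal G_h$,
$$
\big\|\mathbb E_I[(\Delta_h(x_i)+\xi_i-\bar\xi_i)\varphi(x_i)^{\otimes(p-1)}]\big\|_\infty\le4\eta .
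$$
Take the inner product with $\Delta_h^{\otimes(p-1)}$ and put $L=(\mathbb E_I[\Delta_h(x_i)^p])^{1/p}$. By Jensen's inequality,
$$
L^p\le4\zeta\,\mathbb E_I\big[|\Delta_h(x_i)|^{p-1}\big]+4\eta(4d)^{p-1}\le4\zeta L^{p-1}+\kappa^p .
$$
By (11), $L\le4\zeta+\kappa\le5\bar\zeta$. ∎

### D.3 Proof of Lemma 3

We have $\|y_i\|_\infty\le2$ and $\|f_i-\tilde f_i\|_1\le1/n$. For every $x\notin R_i$,
$$
\langle\tilde f_i,\Phi(x)\rangle\le t_i\le\frac1m\sum_{j\in I_i'}\langle\tilde f_i,\Phi(x_{h+1,j})\rangle+\frac1{nD}.
$$
Thus $\langle\tilde f_i,y_i\rangle\le1/n$, and
$$
\sum_e\lambda_i(e)g_i(e)=\langle f_i,y_i\rangle\le\frac3n .
$$
Let $\alpha=\eta/8$. In each round, the total weight is multiplied by at most $1+3\alpha/n$. Its final value is therefore at most $2nD^2\exp(3\alpha)$.

For a fixed expert $e$, we have $|g_i(e)|\le2$, and $g_i(e)\ne0$ for at most $m$ rounds. Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, the logarithm of its final weight is at least $\alpha\sum_ig_i(e)-4\alpha^2m$. All weights are positive, so this weight is at most the total. Rearranging and using (2),
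$$
\frac1m\sum_ig_i(e)\le4\alpha+\frac{\log(2nD^2)}{\alpha m}+\frac3m\le\eta .
$$
For $e=(I,b,c,\sigma)$, the left side is $\sigma$ times entry $(b,c)$ of $\mathbb E_I[\Phi(x_i)y_i^\top]$. ∎

### D.4 Proof of Lemma 4

**Part (a).** Fix a dataset in $\mathcal E$ and a step $h$. Only the random choices of Section 3.4 remain. For $X\subseteq\mathcal X$, let $\rho(X)=\sum_{(s,a)\in X}\rho_h(s)$. Lemma 1 gives
$$
\rho(\mathcal X)\le2dA,\qquad \bar\chi_i(K)\le\zeta+\rho(R_i\setminus K).
$$
A matrix of order $d^{p/2}$ whose entries are at most $\eta$ in absolute value has operator norm at most $d^{p/2}\eta$. Using (10) and $0\preceq M\preceq\mathrm{Id}$, we obtain for all $K\in\mathcal K$ and $I\in\mathcal G_h$,
$$
\mathbb E_I[\chi_i(K)M(x_i)]\preceq\bar\zeta\,\mathbb E_I[M(x_i)]+\big(\mathbb E_I[\rho(R_i\setminus K)]+d^{p/2}\eta\big)\mathrm{Id}.
$$
If the score of $I$ exceeds $\bar\zeta$, then (7) fails at $z=\bar\zeta$, and so $\mathbb E_I[\rho(R_i\setminus K)]>\eta$. Hence every round that starts with a score above $\bar\zeta$ increases $\rho(K)$ by more than $\eta$ in conditional expectation. Scores never increase as $K$ grows.

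Divide the rounds into blocks of length $k_0=\lceil4dA/\eta\rceil$, and condition on the history before a block. Let $\omega$ be the probability that some score still exceeds $\bar\zeta$ at the end of the block. By monotonicity, each round of the block starts with such a score with probability at least $\omega$. The expected increase of $\rho(K)$ over the block is then at least $k_0\omega\eta$. It is also at most $2dA$, so $\omega\le1/2$.

There are $\lceil\log_2(3H/\delta)\rceil$ blocks. So (a) fails at step $h$ with probability at most $\delta/(3H)$.

**Part (b).** Each of the $k$ caps in $K_{h+1}$ contains $x_{h+1,j}$ for fewer than $m$ indices $j$. Hence (b) holds on the event of Lemma 12.

A union bound over Lemma 11, Lemma 12 and the $H$ steps of part (a) completes the proof. ∎

### D.5 Proof of Lemma 5

Write $K=K_{h+1}$, $G=G_{u,u',K}$, $\ell=\Psi_hG$ and $\ell_i=\ell(x_i)$. Then $\|\ell\|_2\le\sqrt d$ and $\|\ell\|_1\le d$. Fix $I\in\mathcal G_h$.

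Since $P_hG\ge0$, inequality (1) gives $|\ell_i|\le P_hG(x_i)+\bar\zeta$. Multiply by $\ell_i^p\ge0$ and average over $I$. Applying (9) to $G\in\mathcal V_{h+1}$ with $q=p$ gives
$$
\mathbb E_I[|\ell_i|^{p+1}]\le\bar\zeta\,\mathbb E_I[\ell_i^p]+\mathbb E_I[\ell_i^pG(s_i')]+d^p\eta. \tag{12}
$$

**A polynomial bound on the excess.** Let
$$
F(x)=\frac{u(x)^p+u'(x)^p}{\tau^{p-1}}=\langle\phi,\Phi(x)\rangle,\qquad \phi=\frac{u^{\otimes p}+u'^{\otimes p}}{\tau^{p-1}}.
$$
For $t\ge0$ we have $(t-\tau)_+\le t^p/\tau^{p-1}$. Therefore $(|u(x)|+|u'(x)|-2\tau)_+\le F(x)$.

If $\chi_i(K)=0$, then every action with $(s_i',a)\notin K$ also has $(s_i',a)\notin R_i$. Since $G\le1$ and $F\ge0$, in all cases
$$
G(s_i')\le\chi_i(K)+\sum_{a:\,(s_i',a)\notin R_i}F(s_i',a).
$$
Recall that $\tau^{p-1}=5A(5\bar\zeta)^{p-1}$. By the hypothesis on $u$ and $u'$, the average of $F$ over the group $I_i'$ is at most $2(5\bar\zeta)^p/\tau^{p-1}=2\bar\zeta/A$. The sum above has at most $A$ terms, so the definition of $y_i$ gives
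$$
G(s_i')\le\chi_i(K)+2\bar\zeta+A\langle\phi,y_i\rangle. \tag{13}
$$

**The escape term.** Apply Lemma 4(a) to the vector $\ell^{\otimes p/2}$, whose squared Euclidean norm is at most $d^{p/2}$:
$$
\mathbb E_I[\ell_i^p\chi_i(K)]\le\bar\zeta\,\mathbb E_I[\ell_i^p]+2d^p\eta. \tag{14}
$$

**The balance term.** Since $\bar\zeta\ge\kappa$, we have $A\|\phi\|_1\le2A(4d)^p/\tau^{p-1}\le(4d)^p/\kappa^{p-1}$. By Lemma 3,
$$
A\,\mathbb E_I[\ell_i^p\langle\phi,y_i\rangle]
=A\,(\ell^{\otimes p})^\top\mathbb E_I[\Phi(x_i)y_i^\top]\,\phi
\le\frac{d^p(4d)^p\eta}{\kappa^{p-1}}=4^{-p}\kappa^{p+1}. \tag{15}
$$

**Combining the bounds.** Substitute (13)–(15) into (12). Since $3d^p\eta\le3\cdot16^{-p}\kappa^{p+1}$,
$$
\mathbb E_I[|\ell_i|^{p+1}]\le4\bar\zeta\,\mathbb E_I[\ell_i^p]+\kappa^{p+1}.
$$
Put $L=(\mathbb E_I[\ell_i^p])^{1/p}$. By Jensen's inequality the left side is at least $L^{p+1}$. So (11) gives $L\le4\bar\zeta+\kappa\le5\bar\zeta$. This holds for every $I\in\mathcal G_h$. ∎

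### D.6 Proofs of Lemma 6 and Theorem 7

*Proof of Lemma 6.* Set $G_{H+1}=0$, and define backward
$$
u_h=\Psi_hG_{h+1}\quad(0\le h\le H),\qquad G_h=G_{\Delta_h,u_h,K_h}\quad(1\le h\le H).
$$
Then $u_H=0$ and $\|u_h\|_1\le d$ for all $h$. By Lemmas 2 and 5 and backward induction, $N_h(u_h)\le5\bar\zeta$ for $h=H,\dots,0$.

Let $(Q,V)$ be either of the two pairs of value functions in Section 3.1. Put $b_h=(H+1-h)(3\bar\zeta+2\tau)$. We claim that
$$
|\hat V_h(s)-V_h(s)|\le b_h+G_h(s)\quad\text{for all }s. \tag{16}
$$
This holds at $h=H+1$. Suppose it holds at $h+1$. By (4) and (1), every $x\notin K_h$ satisfies
$$
|\hat Q_h(x)-Q_h(x)|\le b_{h+1}+3\bar\zeta+|\Delta_h(x)|+|u_h(x)|\le b_h+\big(|\Delta_h(x)|+|u_h(x)|-2\tau\big)_+ .
$$
On $K_h$, the two action values agree. For both choices of $(Q,V)$,
$$
|\hat V_h(s)-V_h(s)|\le\min\big\{1,\ \max_a|\hat Q_h(s,a)-Q_h(s,a)|\big\}.
$$
Together these prove (16) at $h$.

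All samples at step $0$ equal $x_\circ$, so $G_1(s_{\rm init})=u_0(x_\circ)=N_0(u_0)\le5\bar\zeta$. Also $b_1\le53H\Gamma\bar\zeta$. Thus $\hat V_1(s_{\rm init})$ is within $58H\Gamma\bar\zeta$ of both $\max_\pi\tilde J(\pi)$ and $\tilde J(\hat\pi)$. Their difference is at most
$$
116H\Gamma\bar\zeta\le116H\Gamma\zeta+116HA\kappa\le116H\Gamma\zeta+\epsilon/2. \qquad ∎
$$

*Proof of Theorem 7.* Work on the event of Lemma 4. An episode in the stopped MDP agrees with one in the true MDP until the first rejected pair. The normalized reward that remains at that point lies in $[0,1]$. With $\beta_h=0$, every policy therefore satisfies
$$
J(\pi)-\sum_{h=1}^H\mu_h^\pi(K_h)\le\tilde J(\pi)\le J(\pi).
$$
By Lemma 4(b), $\mu_h^\pi(K_h)\le2C^\pi km/n$. Hence
$$
J(\pi)-J(\hat\pi)\le\tilde J(\pi)-\tilde J(\hat\pi)+\frac{2HC^\pi km}{n},
$$
and Lemma 6 gives the first claim.

The second claim follows once $n\ge4HC^*km/\epsilon$. By (2),
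$$
km=\widetilde{\mathcal O}\big(d^{p+2}A^2(960\,dAH/\epsilon)^{8p}\big),
$$
and $km$ depends on $n$ only through a logarithm. This gives the stated sample size. ∎

### D.7 Proof of Proposition 8

Take $2n'$ live states, one of which is $s_{\rm init}$, and one absorbing dead state. Pairs at live states have feature $\mathbf e_1$ and reward $1$. Pairs at the dead state have feature $\mathbf e_2$ and reward $0$.

For each step and each live state, choose the good action uniformly and independently. The good action leads to a uniformly random live state. The other action leads to the dead state with probability $\zeta/2$ and otherwise to a uniformly random live state.

Assumption 1 holds with $\theta_h=\mathbf e_1$, with $\psi_h=\mathbf e_1/(2n')$ on live states and with $\psi_h=\mathbf e_2$ on the dead state. The optimal value is $1$. In the offline case, let $\mu_1$ be uniform on $\{s_{\rm init}\}\times\mathcal A$, and let the later $\mu_h$ be uniform on live pairs. Then $C^*=2$.

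Condition on the learner's observations and output. The good actions at unobserved combinations of step and state remain independent and uniform. Now run the output policy. If it is alive at a step $h\ge2$, its state is uniform, and is therefore unobserved at that step with probability at least $1/2$. In that case it picks the wrong action with probability $1/2$. So it dies at that step with conditional probability at least $\zeta/8$.

For $h\ge3$, the probability of being dead at step $h$ is thus at least $1-(1-\zeta/8)^{h-2}\ge(h-2)\zeta/16$, where we used $H\zeta\le1$. Averaged over instances, the expected suboptimality is at least
$$
\frac1H\sum_{h=3}^H\frac{(h-2)\zeta}{16}=\frac{(H-1)(H-2)\zeta}{32H}\ge\frac{H\zeta}{144}.
$$
Some instance attains at least this average. ∎

## Appendix E. Details in the Online Setting

*Proof of Theorem 9.* Given the earlier iterations, the data in iteration $t$ follow the model of Section 2.2 with $\mu_h=\frac1t\sum_{j=0}^{t-1}\mu_h^{\pi_j}$. With probability at least $1-\delta$, the event of Lemma 4 therefore holds in all $T$ iterations. We work on this event and write $K_h^t$ for the rejected sets of iteration $t$.

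**Suboptimality of one policy.** The exit value $(H-h+1)/H$ is at least the normalized reward that remains at step $h$, and it is at most $1$. In iteration $t$, every policy thus satisfies
$$
J(\pi)\le\tilde J(\pi)\le J(\pi)+\sum_{h=1}^H\mu_h^\pi(K_h^t).
$$
By Lemma 6,
$$
\max_\pi J(\pi)-J(\pi_t)\le116H\Gamma\zeta+\frac\epsilon2+\sum_{h=1}^H\mu_h^{\pi_t}(K_h^t). \tag{17}
$$

**Visits to the rejected sets.** Fix $h$, and let
$$
\nu_t(s,a)=\min\{\mu_h^{\pi_t}(s,a),\ \rho_{h-1}(s)\}.
$$
The state distribution at step $h$ is a mixture of the distributions $P_{h-1}(\cdot\mid x)$, and $\pi_t$ is deterministic. By Lemma 1 and convexity of $(\cdot)_+$, the measure $\mu_h^{\pi_t}-\nu_t$ has total mass at most $\zeta$.

Define the potential
$$
U_t=\sum_{x\in\mathcal X}\max_{0\le j\le t}\nu_j(x)\in[0,2dA].
$$
Lemma 4(b) gives $\sum_{j<t}\mu_h^{\pi_j}(K_h^t)\le2tkm/n$. Therefore
$$
U_t-U_{t-1}\ \ge\ \nu_t(K_h^t)-\sum_{j<t}\nu_j(K_h^t)\ \ge\ \mu_h^{\pi_t}(K_h^t)-\zeta-\frac{2Tkm}{n}.
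$$
Summing over $t$ and using the choices of $T$ and $n$,
$$
\frac1T\sum_{t=1}^T\mu_h^{\pi_t}(K_h^t)\le\zeta+\frac{2dA}{T}+\frac{2Tkm}{n}\le\zeta+\frac{\epsilon}{2H}.
$$

**Combining the bounds.** Averaging (17) over $t$ gives
$$
\max_\pi J(\pi)-J(\bar\pi)\le116H\Gamma\zeta+H\zeta+\epsilon\le117H\Gamma\zeta+\epsilon.
$$
The algorithm runs $nHT$ episodes and calls Algorithm 1 a total of $T$ times. The bounds on episodes and running time follow from (2) and Appendix C. ∎
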